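# The Cost of Reproducible Acceleration for Proximal Algorithms with Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of proximal steps with bounded indexes needed to minimize a convex function to accuracy $\varepsilon$, when starting points at distance $\delta$ must give outputs at distance $O(\delta)$. We work in an infinite-dimensional Hilbert space. The algorithms are deterministic and move along nonnegative combinations of past negative subgradients, with polynomially bounded weights that may be chosen adaptively. This class includes Güler's and Kim's accelerated methods and Maingé's corrected inertial algorithm. For $\delta\le\varepsilon^{C\log\log\log(1/\varepsilon)}$, we prove that the optimal number of steps in this class is
$$\Theta\big(\min\{\varepsilon^{-1},\ \varepsilon^{-1/2}\log(1/\delta)\}\big).$$
For $\delta\le\varepsilon^{CK}$, with $K$ any positive integer, the lower bound holds with the logarithm raised to the power $1-2^{-K}$. Thus, within this class, the logarithm in the known regularized methods cannot be removed. When $\delta\le\exp(-\varepsilon^{-1/2})$, convex minimization is no easier than a general monotone inclusion. The lower bounds also apply to gradient methods of the same form. The proof combines a multiscale test function with the evaluation of the iterates at a negative curvature.

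**Keywords** Proximal algorithm · Nesterov acceleration · Correction term · Reproducibility · Lower complexity bound

## 1 Introduction

### 1.1 The considered problem

Let $\mathcal H$ be an infinite-dimensional real Hilbert space. We consider the inclusion
$$0\in A\bar x,\qquad A=\partial f, \tag{1.1}$$
where $f:\mathcal H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and has a minimizer. We write $J_{\lambda A}=(I+\lambda A)^{-1}$ for the resolvent, $A_\lambda=\lambda^{-1}(I-J_{\lambda A})$ for the Yosida regularization, and $f_\lambda$ for the Moreau envelope. A pair $(f,x_0)$ is *admissible* if $\operatorname{dist}(x_0,\operatorname{argmin}f)\le1$.

There are two ways to speed up the proximal point algorithm (PPA). The first is to increase the proximal index. One step with index $1/\varepsilon$ gives accuracy $\varepsilon$, and its result is a nonexpansive function of $x_0$. Maingé [10] obtains arbitrarily fast polynomial rates from increasing indexes, but also points out that decomposition methods need bounded ones.

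The second way is inertia. It keeps the index equal to $1$ and reduces the number of steps from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$, but it loses nonexpansiveness.

We ask how many steps of bounded index are needed to recover both benefits of a large index: accuracy, and insensitivity to the starting point down to a prescribed resolution $\delta$.

### 1.2 A brief review of earlier work

#### 1.2.1 Acceleration processes

For (1.1), PPA needs $O(\varepsilon^{-1})$ steps [6]. Güler's method [7], which adapts Nesterov's, reaches function gap $\varepsilon$ in $O(\varepsilon^{-1/2})$ steps.

For an arbitrary maximally monotone operator, Kim's method [8] reaches residual $\varepsilon$ in $O(\varepsilon^{-1})$ steps, which is optimal [13]. It is a Halpern iteration (see [9, 13]), so its output is nonexpansive in $x_0$. The corrected relaxed inertial proximal algorithm CRIPA of [10] has weakly convergent iterates. Its residual is $o(n^{-1})$ with constant indexes, and $o(n^{-(p+1)})$ with indexes of order $n^p$. The rates proved in [10] for convex function values have these same exponents, one less than those of Güler's method.

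#### 1.2.2 Sensitivity to the starting point

Chen, Jin and Yu [5] studied trade-offs between stability and speed. Attia and Koren [2] proved that Nesterov's method can amplify an initial perturbation exponentially.

Ahn et al. [1] introduced reproducibility under inexact initialization, for which the optimal deviation is of order $\delta$. They conjectured that optimal reproducibility requires $\Omega(\varepsilon^{-1})$ gradient evaluations. Zhang, Yang, Karbasi and He [15] disproved this by accurately solving a regularized problem, at cost $O(\varepsilon^{-1/2}\log(1/\delta))$ for $\delta\le\varepsilon$. They left the removal of the logarithmic factor to future work. Attia and Koren [3] had used the same device for uniform stability, and asked the corresponding question there.

We know of no published lower bound that makes the number of steps grow with $\log(1/\delta)$.

### 1.3 Conic schemes and an overview of the results

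#### 1.3.1 Introducing conic schemes

A *conic scheme* with $N$ calls has the following form.

▷ **Step 1** (initialization): Receive $x_0\in\mathcal H$.

▷ **Step 2** (main step): For $k=1,\dots,N$, choose $\lambda_k\in(0,1]$ and $\gamma_{kj}\ge0$ for $j<k$, and compute
$$z_k=x_0-\sum_{j<k}\gamma_{kj}g_j,\qquad x_k=J_{\lambda_kA}(z_k),\qquad g_k=\frac{z_k-x_k}{\lambda_k}. \tag{1.2}$$

▷ **Step 3** (output): Choose $\nu_j\ge0$ and return $x_{\rm out}=x_0-\sum_{j\le N}\nu_jg_j$.

Every choice may be an arbitrary deterministic function of $x_0$ and of the previous answers $(x_j,f(x_j))$. No continuity is required, and the scheme may be tailored to $\varepsilon$ and $\delta$. Setting $\gamma_{kk}=\lambda_k$, we have
$$x_k=x_0-\sum_{j\le k}\gamma_{kj}g_j,\qquad g_k\in\partial f(x_k). \tag{1.3}$$

We say that the scheme

- has *weight at most $B$* if $\sum_{j\le k}\gamma_{kj}\le B$ always holds;
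- is *$\varepsilon$-accurate* if, for every admissible pair,
$$\min\{\|A_1(x_{\rm out})\|,\ f_1(x_{\rm out})-\min f\}\le\varepsilon; \tag{1.4}$$
- is *$(\delta,M)$-reproducible* if, for all admissible pairs $(f,x_0)$ and $(f,x_0')$,
$$\|x_0-x_0'\|\le\delta\ \Longrightarrow\ \|x_{\rm out}-x'_{\rm out}\|\le M\delta. \tag{1.5}$$

Since $f_1\le f$, a guarantee on either the residual or the function values implies (1.4).

#### 1.3.2 An overview of the main results

Consider an $\varepsilon$-accurate, $(\delta,M)$-reproducible conic scheme of weight at most $B$, where $B\ge\max\{N,20\}$ and $M\ge1$. We prove (Theorem 1) that
$$\frac1\varepsilon\le CM\left(N+\frac{N^2}{(\log(1/\delta))^{2-2^{1-K}}}\right)\qquad\text{for every integer }K\ge1\text{ with }\delta\le B^{-40K}. \tag{1.6}$$
For fixed $M\ge2$, polynomial weights and $\delta\le\varepsilon^{C\log\log\log(1/\varepsilon)}$, it follows that the better of PPA and regularized acceleration is optimal up to a constant factor (Theorem 2). The switch between them occurs at $\log(1/\delta)\asymp\varepsilon^{-1/2}$. Beyond this threshold, the bound conjectured in [1] holds for conic schemes.

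The proof has three steps.

1. Accuracy forces $\sum_j\nu_j\gtrsim1/\varepsilon$.
2. Reproducibility allows a cluster of nearby calls to carry output weight $S$ only if the cluster also acts on one of its own members with weight of order $S$.
3. Such a feedback makes the cluster expensive to form, because it becomes singular at a negative curvature of order $1/S$.

A single quadratic test function does not prevent different clusters from sharing this expense. We therefore give each cluster its own test function, at $K$ successive scales.

### 1.4 Organization of the paper

Section 2 gives examples and two general tools. Section 3 constructs the test function and proves the lower bound. Section 4 derives the optimal complexity. Two auxiliary propositions are proved in the Appendix.

**Remark 1** We write $u_+=\max\{u,0\}$, $u_-=\max\{-u,0\}$ and $L=\log(1/\delta)$. For $J\subset\{1,\dots,N\}$ we set $\nu(J)=\sum_{j\in J}\nu_j$. Standard facts of convex analysis can be found in [4].

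## 2 Preliminaries on conic schemes

### 2.1 Formulation of known algorithms as conic schemes

PPA, Halpern iterations and inertial methods with momentum coefficients in $[0,1]$ are conic. So are their adaptively restarted versions. Their weights are polynomial in $N$.

The correction term of CRIPA has the opposite sign, but CRIPA is nevertheless conic. In the notation of [10], take $z_{-1}=x_{-1}=x_0$, and put $t_n=bn+\bar c$ and $d_n=z_n-x_{n+1}=\lambda k_nA_{\lambda(1+k_n)}(z_n)$. Its extrapolation step reads
$$t_n(z_n-x_n)-t_{n-1}(z_{n-1}-x_{n-1})=-(a_1-b)(x_n-x_{n-1})-(a_2-b)d_{n-1}.$$
Summation gives
$$x_0-z_n=\Big(1-\frac{a_1-b}{t_n}\Big)(x_0-x_n)+\frac{a_2-b}{t_n}\sum_{j<n}d_j. \tag{2.1}$$
The assumptions of [10, Theorem 1] imply $b<a_2<a_1<\bar c$. By induction, each $d_j$ enters $x_0-z_n$ with a coefficient in $[0,1]$. Multiplying $f$ by the largest index used reduces to the case $\lambda_k\le1$.

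Gradient methods are covered as well. The envelope $f_1$ is convex, has a $1$-Lipschitz gradient, and has the same minimizers as $f$. A call with $\lambda_k=1$ supplies $\nabla f_1(z_k)=g_k$ and $f_1(z_k)=f(x_k)+\frac12\|g_k\|^2$. Hence our lower bounds hold for first-order methods for smooth convex minimization whose queries and output have the form above.

### 2.2 Two general tools

**Lemma 1** *Let $P$ be the projection onto a closed affine subspace $E$, and suppose that $f\circ P\le f$. A conic scheme started in $E$ has its output in $E$.*

*Proof* If $z\in E$, replacing $x$ by $Px$ does not increase $f(x)+\|x-z\|^2/(2\lambda)$. The unique minimizer $J_{\lambda A}(z)$ therefore lies in $E$. By induction, every $g_k$ is parallel to $E$. □

Let $Y$ be the real space $L^2([0,1])$ for the probability measure $d\xi/(\pi\sqrt{\xi(1-\xi)})$. The next statement is a form of the classical Bernstein–Walsh inequality [14]. It is proved in the Appendix.

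**Proposition 1** *Let $p=P/Q$, where $P$ and $Q$ are real polynomials, $\deg P\le\deg Q\le n$, and all zeros of $Q$ lie in $(-\infty,-\frac13]$. For $0<\sigma\le\frac14$ and $\tau=\sigma^2/(4(1-\sigma))$, we have*
$$|p(-\tau)|\le\sigma^{-1/2}e^{3n\sigma}\|p\|_Y. \tag{2.2}$$

## 3 The lower bound

In Sects. 3.1 and 3.2 we fix a $(\delta,M)$-reproducible conic scheme with $N$ calls and weight at most $B$, and an integer $K\ge1$. We assume
$$B\ge\max\{N,20\},\qquad M\ge1,\qquad\delta\le B^{-40K},\qquad0<\varepsilon<\tfrac1{16}. \tag{3.1}$$

### 3.1 A multiscale test function

#### 3.1.1 Construction

**Scales.** Set $a_1=B^{-3}$ and, for $1\le i\le K$,
$$\ell_i=\log B+2^{-i-2}L,\qquad\eta_i=a_ie^{-\ell_i}B^{-4},\qquad a_{i+1}=\eta_ie^{-\ell_i}B^{-7}. \tag{3.2}$$
For $1\le i\le K+1$, put $c_i=Ba_i$ and $\Delta_i=B^4a_i^2$. Since $2\sum_i\ell_i\le2K\log B+L/2$, we have
$$a_{K+1}\ge B^{-16K}\delta^{1/2}\ge B\delta. \tag{3.3}$$

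**Coordinates.** A *block* is a triple $w=(i,r,\alpha)$ of integers, with level $1\le i\le K+1$, radius $1\le r\le N^2$ and label $1\le\alpha\le N$. We use the following mutually orthogonal coordinates:

- a vector $y_w\in Y$ for each block of level at most $K$;
- a scalar $s_w$ for each block;
- two further scalars $t$ and $t'$.

Their Hilbert sum embeds isometrically in $\mathcal H$, and our functions will not depend on its orthogonal complement. At the starting point $x_0$, each $y_w$ of level $i$ is the constant function $a_i$. All other coordinates of $x_0$ are zero.

**Distances.** Put $|x|_0=0$ and, for $1\le i\le K$,
$$|x|_i^2=4N^4|x|_{i-1}^2+\eta_i^{-2}\sum_{w\text{ of level }i}\|y_w\|^2. \tag{3.4}$$
Let $D_i(x,x')=\min_U|x-Ux'|_i$, where $U$ ranges over the finite group generated by the sign changes $y_w\mapsto-y_w$. Each $D_i$ is a pseudometric, and $D_i\ge2N^2D_{i-1}$.

**Local functions.** For a block $w$ of level $i\le K$, put $\rho_w=\|\sqrt\xi\,y_w\|_Y$ and
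$$\psi_w=\operatorname{Hub}_{c_i}(\rho_w)+c_i\Big(\rho_w-\frac{c_i}2+\frac{s_w}B\Big)_+. \tag{3.5}$$
Here $\operatorname{Hub}_c(\rho)$ equals $\rho^2/2$ for $\rho\le c$, and $c\rho-c^2/2$ otherwise. The first term is a truncated quadratic with spectrum $[0,1]$. The coordinate $s_w$ records visits to the truncated region.

For a block of level $K+1$, put
$$\psi_w=a_{K+1}(s_w+2c_{K+1})_+. \tag{3.6}$$

**Gates.** Let $h(u)=1$ for $u\le0$, $h(u)=1-3u^2+2u^3$ on $[0,1]$, and $h(u)=0$ for $u\ge1$. Given points $x_1,\dots,x_N$ and a block $w=(i,r,\alpha)$, define the gates
$$G_j(x)=h\big(D_{i-1}(x,x_j)-r\big),\qquad 1\le j\le N,$$
and the function
$$T_w=12\Delta_i|x|_{i-1}^2+\max\big\{0,\ \psi_w+4\Delta_iG_\alpha-2\Delta_i,\ 4\Delta_iG_1,\dots,4\Delta_iG_{\alpha-1}\big\}. \tag{3.7}$$
We call the entry containing $\psi_w$ the *main branch*. It is designed to be active near $x_\alpha$, except near earlier points. Finally, set
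$$f=4\varepsilon\big(t+\tfrac12\big)_++\sum_wT_w. \tag{3.8}$$

The points $x_k$ are produced by a resisting oracle, in the manner of [11]. Let $f^{(k)}$ be given by (3.8), with every gate $G_j$, $j\ge k$, replaced by the constant $1$. This function depends only on $x_1,\dots,x_{k-1}$. We answer the $k$-th call using $f^{(k)}$, which defines $x_k$ and $g_k$. At the end, $f=f^{(N+1)}$.

Each $f^{(k)}$ is continuous and convex. Indeed, $G_j=\max_Uh(|x-Ux_j|_{i-1}-r)$. Since $h$ is $C^1$ and $h''\ge-6$ piecewise, the function $u\mapsto4h(u-r)+12u^2$ is convex and nondecreasing on $[0,\infty)$. Moreover, $|x|_{i-1}^2-|x-Ux_j|_{i-1}^2$ is affine in $x$. So $T_w$ is a finite maximum of continuous convex functions.

#### 3.1.2 Basic properties

For a fixed block $w$, write $y_k$, $s_k$, $\rho_k$ for the values of $y_w$, $s_w$, $\rho_w$ at $x_k$.

**Lemma 2** *The following properties hold.*

(a) *For a block of level $i\le K$, the $y_w$-component of $g_k$ has the form*
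$$m_k\,\xi y_k+\sum_{j\le k}e_{kj}y_j, \tag{3.9}$$
*with scalars satisfying $0\le m_k\le3$, $e_{kk}\ge0$ and $\sum_j|e_{kj}|\le B^{-5}e^{-\ell_i}$. Moreover, $\|y_k\|\le3B^2a_i$.*

(b) *For every block of level $i$, the $s_w$-component of $g_k$ lies in $[0,a_i]$. Moreover, $-c_i\le s_k\le0$ and $0\le\psi_w(x_k)\le\Delta_i/2$.*

(c) *The constructed run is the run of the scheme on $(f,x_0)$.*

(d) *Let $\bar x$ have $t=-\frac12$, $s_w=-3c_{K+1}$ at level $K+1$, and all other coordinates zero. Then $\bar x$ minimizes $f$, and $\|x_0-\bar x\|^2<\frac13$.*

*Proof* We have $g_k\in\partial f^{(k)}(x_k)$. Each $T_w$ contributes to $g_k$ a convex combination of subgradients of its active branches. Let $\pi_k\in[0,1]$ be the total weight of the main branch of the block considered.

Only $\psi_w$ depends on $s_w$, and its slope in that variable lies in $[0,a_i]$. By (1.3), $-c_i\le s_k\le0$.

For $i\le K$, the function $\psi_w$ contributes $\pi_k\chi_ka_i$ to the $s_w$-component and $m_k\xi y_k$ to the $y_w$-component, where
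$$m_k=\pi_k\big(\min\{1,c_i/\rho_k\}+\chi_kc_i/\rho_k\big). \tag{3.10}$$
Here $\chi_k\in[0,1]$ is a subgradient of the positive part in (3.5), and we take $m_k=\pi_k$ if $\rho_k=0$. Since $\chi_k=0$ when $\rho_k<c_i/2$, we get $m_k\le3$ and $\|m_k\xi y_k\|\le m_k\rho_k\le2c_i$.

The other contributions to this component come from blocks of level $i'+1$, with $i\le i'\le K$. Let $W=(4N^4)^{i'-i}\eta_i^{-2}$ be the coefficient of $\|y_w\|^2$ in $|x|_{i'}^2$. Recall that $-\frac32\le h'\le0$ and $r\ge1$. Each such block therefore contributes a convex combination of vectors
$$\Delta_{i'+1}W\big((24-u)y_k\pm u\,y_j\big),\qquad0\le u\le6,\quad j<k,$$
with $u=0$ for a branch that has no gate or a constant gate. This proves (3.9), with $e_{kk}\ge0$ and
$$\sum_j|e_{kj}|\le24N^3\sum_{i'=i}^K\Delta_{i'+1}(4N^4)^{i'-i}\eta_i^{-2}\le48B^{-7}e^{-2\ell_i}\le B^{-5}e^{-\ell_i}.$$
We used that consecutive terms of the sum have ratio at most $\frac12$.

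Now (1.3) gives
$$\max_k\|y_k\|\le a_i+2Bc_i+B^{-4}\max_k\|y_k\|,$$
so $\|y_k\|\le3B^2a_i$. Hence $\psi_w(x_k)\le2c_i\rho_k\le6B^3a_i^2\le\Delta_i/2$. At level $K+1$, we have $\psi_w(x_k)\le2Ba_{K+1}^2\le\Delta_{K+1}/2$. This proves (a) and (b).

For (c), fix $l>k$. In both $f^{(k)}$ and $f^{(l)}$, the gate $G_k$ equals $1$ near $x_k$. So the terms with label $\alpha\le k$ agree near $x_k$. For $\alpha>k$, both maxima in (3.7) equal $4\Delta_i$ near $x_k$, by (b). Thus $f^{(l)}=f^{(k)}$ near $x_k$, and these two convex functions give the same answer to the $k$-th call.

For (d), note that $f$ is convex and even in each $y_w$. Setting any $y_w$ to zero therefore does not increase $f$. Once all the $y_w$ vanish, the gates are fixed. At $\bar x$, every $\psi_w$ and the term in $t$ take their least value $0$. Finally,
$$\|x_0-\bar x\|^2\le\tfrac14+2N^3a_1^2+9N^3c_{K+1}^2<\tfrac13.\qquad□$$

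The scheme may place calls where a gate is neither open nor closed. Since all radii are present in $f$, we can select afterwards a radius for which this never happens.

For $0\le i\le K$, choose $r_i\in\{1,\dots,N^2\}$ such that $[r_i,r_i+1]$ contains none of the distances $D_i(x_k,x_l)$, $1\le k<l\le N$. This is possible because each of these $N(N-1)/2$ distances excludes at most two radii. Put
$$\alpha_i(k)=\min\{j\ge1:\ D_i(x_k,x_j)<r_i\}.$$
Let $\mathcal P_i$ be the partition of $\{1,\dots,N\}$ into the nonempty level sets of $\alpha_i$. We call its elements *cells*.

**Lemma 3** *The following properties hold.*

(a) *$\mathcal P_0$ has a single cell, and $\mathcal P_i$ refines $\mathcal P_{i-1}$ for $1\le i\le K$.*

(b) *If $k$ and $l$ lie in the same cell of $\mathcal P_i$, then $\min_\pm\|y_k\pm y_l\|\le2N^2\eta_i$ for every block of level $i$.*

(c) *For the block $(i,r_{i-1},\alpha)$, we have $\pi_k=1$ if $\alpha_{i-1}(k)=\alpha$. Otherwise $\pi_k=0$, and at $x_k$ the main branch is at least $\Delta_i$ below the maximum in (3.7).*

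*Proof* Since $D_0=0$, the partition $\mathcal P_0$ has one cell. Two indexes in one cell of $\mathcal P_i$ satisfy $D_i(x_k,x_l)<2N^2$. This gives (b), and also $D_{i-1}(x_k,x_l)<1$. By the choice of $r_{i-1}$, the conditions $D_{i-1}(x_k,x_j)<r_{i-1}$ and $D_{i-1}(x_l,x_j)<r_{i-1}$ are then equivalent. This proves (a).

For the radius $r_{i-1}$, each $G_j(x_k)$ is $0$ or $1$. If $\alpha_{i-1}(k)=\alpha$, the main branch is at least $2\Delta_i$ and the other entries vanish. Otherwise, either $G_\alpha(x_k)=0$, or $G_j(x_k)=1$ for some $j<\alpha$. In both cases the stated gap follows from Lemma 2(b). These conclusions also hold for $f^{(k)}$, by the proof of Lemma 2(c). □

### 3.2 Main estimates

#### 3.2.1 An estimate from reproducibility

We first bound the output weight of a group of calls by its action on itself. The proof inserts a kink between two runs, as Attia and Koren [2] do for Nesterov's method. Here the kink is placed so that the first run is unchanged, which lets us treat adaptive schemes.

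**Lemma 4** *Let $J$ be a union of cells of $\mathcal P_K$, and let $S\ge1$ satisfy*
$$\sum_{j\in J,\ j\le k}\gamma_{kj}\le S\qquad\text{for all }k\in J. \tag{3.11}$$
*Then $\nu(J)\le4MS$.*

*Proof* Write $a=a_{K+1}$, and let $I$ be the set of blocks $(K+1,r_K,\alpha_K(k))$ with $k\in J$. Put
$$\omega=\frac{\delta}{2S},\qquad\theta=\frac\omega a.$$
By (3.3), $\theta\le1/B$, so $\theta^2|I|\le1/B$. Let $v$ be the unit vector with coordinates $s_w=\theta$ for $w\in I$, $t'=(1-\theta^2|I|)^{1/2}$, and zero elsewhere.

By Lemmas 2(b) and 3(c), $\langle v,g_k\rangle$ equals $\omega$ for $k\in J$, and $0$ otherwise. So the affine function $\varphi(x)=\delta+\langle v,x-x_0\rangle$ satisfies
$$\varphi(x_k)\ge\frac\delta2\ \ (k\in J),\qquad\varphi(x_k)\ge-\omega B\ \ (\text{all }k),\qquad\varphi(x_{\rm out})=\delta-\omega\nu(J). \tag{3.12}$$

Define $\tilde f$ from $f$ by replacing $s_w$ with $s_w+\theta\varphi(x)_-$ in (3.6), for every $w\in I$. Then $\tilde f$ is continuous and convex, and $\tilde f\ge f$. Since $\theta\varphi(\bar x)_-\le3c_{K+1}\theta^2|I|\le c_{K+1}$, we have $\tilde f(\bar x)=f(\bar x)$. Hence $\bar x$ minimizes $\tilde f$.

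We claim that $\tilde f=f$ near every $x_k$. For $k\in J$, this follows from $\varphi(x_k)>0$. For $k\notin J$, the modified branches increase at $x_k$ by at most $a\theta\omega B=\omega^2B<\Delta_{K+1}$, so they remain inactive by Lemma 3(c). The run on $(\tilde f,x_0)$ is therefore the constructed run.

Now start at $x_0'=x_0-\delta v$. This point lies in $E=\{\varphi=0\}$, and $(\tilde f,x_0')$ is admissible. The projection onto $E$ is $Px=x-\varphi(x)v$. It changes only $t'$ and the $s_w$ with $w\in I$, and
$$s_w(Px)+\theta\varphi(Px)_-=s_w(x)-\theta\varphi(x)\le s_w(x)+\theta\varphi(x)_-.$$
Thus $\tilde f\circ P\le\tilde f$, and Lemma 1 gives $\varphi(x'_{\rm out})=0$.

By (1.5) and (3.12), $\omega\nu(J)-\delta\le M\delta$. Hence $\nu(J)\le2(M+1)S\le4MS$. □

#### 3.2.2 An estimate from negative curvature

The *children* of a cell of $\mathcal P_{i-1}$ are the cells of $\mathcal P_i$ that it contains.

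**Lemma 5** *Let $1\le i\le K$, and let $\mathcal C\in\mathcal P_{i-1}$ have $n$ elements. Put*
$$\Lambda=768M\max\{1,n^2/\ell_i^2\}.$$
*Then every child $\mathcal C'$ of $\mathcal C$ satisfies $\nu(\mathcal C')\le\Lambda$. Moreover, $\nu(\mathcal C)\le9\ell_i\Lambda$.*

*Proof* We use the block $w=(i,r_{i-1},\alpha)$, where $\alpha$ is the value of $\alpha_{i-1}$ on $\mathcal C$. We drop the subscript $i$ from $a_i$, $c_i$, $\ell_i$. By Lemma 3(c), $\pi_k=1$ on $\mathcal C$, and $m_k=0$ outside $\mathcal C$. The proof has three parts.

**(1) Saturated children have little weight.** Call a child *saturated* if $\rho_k\ge c$ for one of its members. Let $Z$ be the union of the saturated children. By Lemma 3(b), $\rho_k\ge7c/8$ on $Z$. Since $s_k\ge-c$, the argument of the positive part in (3.5) is positive there.

The $s_w$-component of $g_k$ is thus $a$ on $Z$, and it is nonnegative elsewhere. Consequently,
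$$s_w(x_{\rm out})\le-a\,\nu(Z).$$

Let $P$ set $y_w$ and $s_w$ to zero. We have $f\circ P\le f$: first set $y_w=0$, using evenness, and then note that $s_w=0$ minimizes $\psi_w$. By Lemma 1, the run from $Px_0$ ends with $s_w=0$.

The segment from $x_0$ to $Px_0$ has length $a\ge\delta$, and all its points are admissible starting points. Applying (1.5) to $\lceil a/\delta\rceil$ subsegments shows that the two outputs are within $2Ma$. Hence
$$\nu(Z)\le2M. \tag{3.13}$$
On $\mathcal C\setminus Z$ we have $\rho_k<c$, so $m_k\ge1$ by (3.10).

**(2) Evaluation at a negative curvature.** Put $p_k=y_k/a$. By (1.3) and (3.9),
$$p_k=1-\sum_{j\le k}\gamma_{kj}\Big(m_j\xi p_j+\sum_{l\le j}e_{jl}p_l\Big). \tag{3.14}$$
Solving for $p_k$ requires division by $1+\lambda_ke_{kk}+\lambda_km_k\xi$. This factor is a positive constant if $m_k=0$. Otherwise, its zero lies in $(-\infty,-\frac13]$.

Let $Q_k$ be the product of the first $k$ such factors. By induction, both $p_k$ and $m_k\xi p_k$ have the form $P/Q_k$ with $\deg P\le\deg Q_k$. Since $\deg Q_N\le n$, Proposition 1 applies to every linear combination $p$ of the $p_k$.

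Choose $\sigma=\frac14\min\{1,\ell/n\}$. With the corresponding $\tau$, we obtain
$$|p(-\tau)|\le Be^\ell\|p\|_Y,\qquad48\le\tau^{-1}\le64\max\{1,n^2/\ell^2\}. \tag{3.15}$$

Put $q_k=p_k(-\tau)$. Lemma 2(a) gives $|q_k|\le3B^3e^\ell$. Equation (3.14) is an identity between rational functions, so we may evaluate it at $-\tau$. The terms containing $e_{jl}$ then contribute at most $3/B\le\frac12$ in absolute value. Therefore
$$q_k\ge\frac12+\tau\sum_{j\le k}\gamma_{kj}m_jq_j. \tag{3.16}$$
The weights are nonnegative and $\tau\lambda_km_k<1$, so induction gives $q_k\ge\frac12$ for all $k$.

If $k$ and $l$ belong to the same child, positivity, Lemma 3(b) and (3.15) yield
$$|q_k-q_l|=\min_\pm|q_k\pm q_l|\le Be^\ell\cdot\frac{2N^2\eta_i}a\le\frac2B\le\frac12. \tag{3.17}$$

**(3) Dyadic groups.** Group the unsaturated children according to the integer $d\ge-1$ for which the minimum of $q_k$ over the child lies in $[2^d,2^{d+1})$. Since $\ell\ge\log B$, the number of groups is at most
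$$2+\log_2(3B^3e^\ell)\le8\ell.$$

Let $J$ be the union of one group. By (3.17), $2^d\le q_k\le3\cdot2^d$ on $J$. Also $m_k\ge1$ on $J$. Thus (3.16) gives, for $k\in J$,
$$\sum_{j\in J,\ j\le k}\gamma_{kj}\le\frac{q_k}{2^d\tau}\le\frac3\tau.$$
By Lemma 3(a), $J$ is a union of cells of $\mathcal P_K$. Lemma 4 and (3.15) now yield $\nu(J)\le12M/\tau\le\Lambda$.

Every child lies in $Z$ or in one of these groups. Together with (3.13), this proves both assertions. □

### 3.3 The main result

**Theorem 1** *Let $\mathcal H$ be infinite-dimensional. Consider a conic scheme with $N$ calls and weight at most $B$, where $B\ge\max\{N,20\}$. Suppose that it is $\varepsilon$-accurate and $(\delta,M)$-reproducible, with $M\ge1$. Then, for every integer $K\ge1$ such that $\delta\le B^{-40K}$,*
$$\frac1\varepsilon\le C_0M\left(N+\frac{N^2}{(\log(1/\delta))^{2-2^{1-K}}}\right), \tag{3.18}$$
*where $C_0$ is an absolute constant.*

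*Proof* The statement is trivial for $\varepsilon\ge\frac1{16}$, so we assume (3.1).

**(a) Accuracy forces a large output weight.** Suppose that $\sum_j\nu_j\le1/(32\varepsilon)$. The $t$-component of each $g_j$ lies in $[0,4\varepsilon]$, so $t(x_{\rm out})+\frac12\ge\frac38>4\varepsilon$. The variable $t$ is separated from the others in (3.8). Hence
$$\|A_1(x_{\rm out})\|\ge4\varepsilon,\qquad f_1(x_{\rm out})-\min f\ge\tfrac32\varepsilon-8\varepsilon^2>\varepsilon.$$
This contradicts (1.4). Therefore
$$\sum_j\nu_j>\frac1{32\varepsilon}. \tag{3.19}$$

**(b) Induction over the scales.** Put $\bar\nu=\nu/(768M)$, and define
$$\beta_K=9/\ell_K,\qquad\beta_i=\sqrt{\beta_{i+1}}/\ell_i\quad(1\le i<K).$$
We prove, by downward induction on $i$, that each $\mathcal C\in\mathcal P_{i-1}$ with $n$ elements satisfies
$$\bar\nu(\mathcal C)\le n+\beta_in^2. \tag{3.20}$$

If $n\le\ell_i$, Lemma 5 gives $\bar\nu\le1$ for each of the at most $n$ children, and (3.20) follows. If $n>\ell_i$ and $i=K$, it follows from the second assertion of Lemma 5.

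Suppose that $n>\ell_i$ and $i<K$. Let $n_1,n_2,\dots$ be the sizes of the children. We combine Lemma 5, the induction hypothesis and the inequality $\min\{u,v\}\le\sqrt{uv}$:
$$\bar\nu(\mathcal C)\le\sum_j\min\Big\{\frac{n^2}{\ell_i^2},\ n_j+\beta_{i+1}n_j^2\Big\}\le n+\sum_j\frac n{\ell_i}\sqrt{\beta_{i+1}}\,n_j=n+\beta_in^2.$$

**(c) Conclusion.** We have $\ell_i\ge2^{-i-2}L$ and $\sum_{i\ge1}(i+2)2^{1-i}=8$. It follows that
$$\beta_1\le9\prod_{i=1}^K\ell_i^{-2^{1-i}}\le9\cdot2^8\,L^{-(2-2^{1-K})}.$$
Apply (3.20) to the single cell of $\mathcal P_0$, and combine the result with (3.19). This gives (3.18). □

## 4 The optimal complexity

The matching upper bound uses the regularization device of [3, 15], combined with Nesterov's method for strongly convex functions [12]. We give a proximal version, to verify that it belongs to our class.

Put $\sigma=\sqrt{\varepsilon/2}$ and $x_{-1}=x_0$. For $n\ge0$, compute
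$$u_n=x_n+\frac{1-\sigma}{1+\sigma}(x_n-x_{n-1}),\qquad x_{n+1}=J_A\big(\sigma^2x_0+(1-\sigma^2)u_n\big). \tag{4.1}$$

**Proposition 2** *Let $0<\delta\le\varepsilon\le1$. The following schemes, with output $x_N$, are conic, have weight at most $4/\varepsilon$, and are $(\delta,2)$-reproducible:*

(a) *PPA with index $1$ and $N=2\lceil1/\varepsilon\rceil$;*

(b) *the iteration (4.1) with $N=1+\lceil\sigma^{-1}\log(20/(\sigma\delta)^2)\rceil$.*

*On admissible pairs, both satisfy $\|A_1(x_N)\|\le\varepsilon$ and $f(x_N)-\min f\le\varepsilon$.*

The proof is given in the Appendix.

**Theorem 2** *Let $\mathcal H$ be infinite-dimensional, and fix $M\ge2$ and $\kappa\ge2$. Let $N(\varepsilon,\delta)$ be the least number of calls of an $\varepsilon$-accurate, $(\delta,M)$-reproducible conic scheme of weight at most $\varepsilon^{-\kappa}$. There are positive constants $c$, $C$, $\varepsilon_0$, depending only on $M$ and $\kappa$, such that the following statements hold for $\varepsilon\le\varepsilon_0$.*

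(a) *If $K\ge1$ is an integer and $\delta\le\varepsilon^{40\kappa K}$, then*
$$c\min\Big\{\frac1\varepsilon,\ \frac{(\log(1/\delta))^{1-2^{-K}}}{\sqrt\varepsilon}\Big\}\le N(\varepsilon,\delta)\le C\min\Big\{\frac1\varepsilon,\ \frac{\log(1/\delta)}{\sqrt\varepsilon}\Big\}. \tag{4.2}$$

(b) *If $\delta\le\varepsilon^{C\log\log\log(1/\varepsilon)}$, then*
$$c\min\Big\{\frac1\varepsilon,\ \frac{\log(1/\delta)}{\sqrt\varepsilon}\Big\}\le N(\varepsilon,\delta)\le C\min\Big\{\frac1\varepsilon,\ \frac{\log(1/\delta)}{\sqrt\varepsilon}\Big\}. \tag{4.3}$$

*Proof* The upper bounds follow from Proposition 2. In particular, $N(\varepsilon,\delta)\le4/\varepsilon$. For small $\varepsilon$, Theorem 1 therefore applies to an optimal scheme, with $B=\varepsilon^{-\kappa}$. One of the two terms in parentheses in (3.18) is at least $1/(2C_0M\varepsilon)$. This proves (a).

For (b), take $K=1+\lceil\log_2\log L\rceil$, so that $L^{2^{-K}}\le\sqrt e$. The function $L/\log\log L$ is eventually increasing. For a large enough $C$, the assumption on $\delta$ thus gives $L\ge40\kappa K\log(1/\varepsilon)$. We conclude by (a), after decreasing $c$. □

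**Remark 2** By (a) with $K=1$, no scheme in this class attains $N=O(\varepsilon^{-1/2})$, even at the polynomial resolution $\delta=\varepsilon^{40\kappa}$. By (b), the complexity is $\Theta(1/\varepsilon)$ when $\delta\le\exp(-\varepsilon^{-1/2})$. Kim's method attains this order of residual complexity for every maximally monotone operator, with $M=1$ and every $\delta$. At such resolutions, knowing that $A$ is a subdifferential gains only a constant factor.

**Remark 3** Suppose that the indexes are at most $\lambda$ and the weight is at most $\lambda N^{O(1)}$. Fix $M$, and let $\delta\le e^{-\sqrt N}$. Apply Theorem 1 after multiplying $f$ by $\lambda$, with $K$ as in the last proof. For large $N$, the worst-case function gap of a $(\delta,M)$-reproducible scheme is then $\Omega(1/(\lambda N))$. For $\lambda=O(N^p)$, this is the exponent $p+1$ of [10, Theorem 4]. Improving that exponent within our class, as Güler's method does, requires giving up reproducibility at this resolution.

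**Remark 4** Nonnegativity of the weights is essential in our use of (3.16). We do not treat weights of arbitrary sign, or randomized schemes with guarantees in expectation. For $\delta$ equal to a fixed power of $\varepsilon$, the two powers of the logarithm in (4.2) do not coincide. We also do not claim that the dependence on $M$ in (3.18) is sharp.

## Appendix

### Proof of Proposition 1

The function $\xi(\zeta)=-(1-\zeta)^2/(4\zeta)$ maps the unit disc conformally onto the Riemann sphere minus $[0,1]$. It sends normalized arc length on the circle to the measure defining $Y$. It also maps $(0,\frac13]$ onto $(-\infty,-\frac13]$, and $1-\sigma$ to $-\tau$.

Let $\zeta_j\in(0,\frac13]$ be the preimages of the zeros of $Q$, counted with multiplicity. The function
$$F(\zeta)=p(\xi(\zeta))\prod_j\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}$$
is holomorphic near the closed disc, and its $L^2$ norm on the circle is $\|p\|_Y$. The Cauchy–Schwarz inequality, applied to its Taylor series, gives
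$$|F(1-\sigma)|\le\big(1-(1-\sigma)^2\big)^{-1/2}\|p\|_Y\le\sigma^{-1/2}\|p\|_Y.$$
At $\zeta=1-\sigma$, each of the at most $n$ factors of the product equals
$$1-\frac{\sigma(1+\zeta_j)}{1-\zeta_j(1-\sigma)}\ \ge\ 1-2\sigma\ \ge\ e^{-3\sigma}.$$
This proves (2.2). □

### Proof of Proposition 2

**(a)** PPA is nonexpansive and has weight $N$. It is classical [6] that $\|g_k\|$ is nonincreasing and that $f(x_n)-\min f\le1/(2n)$. Convexity gives $f(x_{k-1})-f(x_k)\ge\|g_k\|^2$. Summing from $n+1$ to $2n$ yields $n\|g_{2n}\|^2\le1/(2n)$. Since $\|A_1(x_k)\|\le\|g_k\|$, the claims follow.

**(b)** The iteration (4.1) gives
$$x_n-x_0=2(1-\sigma)(x_{n-1}-x_0)-(1-\sigma)^2(x_{n-2}-x_0)-g_n.$$
Hence $\gamma_{nj}=(n-j+1)(1-\sigma)^{n-j}\ge0$, and the weight is at most $\sigma^{-2}=2/\varepsilon$.

Let $F=f+\frac{\sigma^2}2\|\cdot-x_0\|^2$, with minimizer $\hat x=J_{\sigma^{-2}A}(x_0)$. Put
$$d_n=x_n-\hat x,\qquad v_n=d_n-(1-\sigma)d_{n-1},\qquad\mathcal E_n=F(x_n)-F(\hat x)+\tfrac12\|v_n\|^2.$$
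Admissibility gives $\|d_0\|\le1$. The point $x_{n+1}$ minimizes the $1$-strongly convex function $F+\frac{1-\sigma^2}2\|\cdot-u_n\|^2$. Thus, for every $x$,
$$F(x_{n+1})+\tfrac12\|x-x_{n+1}\|^2\le F(x)+\tfrac{1-\sigma^2}2\|x-u_n\|^2. \tag{A.1}$$

Taking $n=0$ and $x=\hat x$ gives $F(x_1)-F(\hat x)\le\frac12$ and $\|d_1\|\le1$. So $\mathcal E_1\le\frac52$.

For $n\ge1$, take $x=(1-\sigma)x_n+\sigma\hat x$. Then $x_{n+1}-x=v_{n+1}$ and $u_n-x=(v_n+\sigma^2d_n)/(1+\sigma)$. Convexity of the squared norm and strong convexity of $F$ give
$$(1-\sigma^2)\|u_n-x\|^2\le(1-\sigma)\big(\|v_n\|^2+\sigma^3\|d_n\|^2\big),$$
$$F(x)\le(1-\sigma)F(x_n)+\sigma F(\hat x)-\tfrac12\sigma^3(1-\sigma)\|d_n\|^2.$$
Substituting in (A.1) yields $\mathcal E_{n+1}\le(1-\sigma)\mathcal E_n$. By the choice of $N$, we have $\mathcal E_N\le\sigma^2\delta^2/8$, and hence $\|d_N\|\le\delta/2$.

Since $\hat x$ is a nonexpansive function of $x_0$, the scheme is $(\delta,2)$-reproducible. Next, $\sigma^2d_0\in A\hat x$ and $A_1$ is nonexpansive, so
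$$\|A_1(x_N)\|\le\sigma^2+\delta/2\le\varepsilon.$$
Finally, $f(x_N)\le F(\hat x)+\mathcal E_N\le\min f+\sigma^2/2+\mathcal E_N\le\min f+\varepsilon$. □

## References

1. Ahn, K., Jain, P., Ji, Z., Kale, S., Netrapalli, P., Shamir, G.I.: Reproducibility in optimization: theoretical framework and limits. Adv. Neural Inf. Process. Syst. **35** (2022)
2. Attia, A., Koren, T.: Algorithmic instabilities of accelerated gradient descent. Adv. Neural Inf. Process. Syst. **34** (2021). arXiv:2102.02167
3. Attia, A., Koren, T.: Uniform stability for first-order empirical risk minimization. Conference on Learning Theory (2022). arXiv:2207.08257
4. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
5. Chen, Y., Jin, C., Yu, B.: Stability and convergence trade-off of iterative optimization algorithms (2018). arXiv:1804.01619
6. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
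7. Güler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. **2**, 649–664 (1992)
8. Kim, D.: Accelerated proximal point method for maximally monotone operators. Math. Program. **190**, 57–87 (2021)
9. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
10. Maingé, P.-E.: Accelerated proximal algorithms with a correction term for monotone inclusions. Appl. Math. Optim. **84** (2021)
11. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
13. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. International Conference on Machine Learning (2022)
14. Walsh, J.L.: Interpolation and Approximation by Rational Functions in the Complex Domain. American Mathematical Society (1935)
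15. Zhang, L., Yang, J., Karbasi, A., He, N.: Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. Adv. Neural Inf. Process. Syst. **36** (2023). arXiv:2310.17759
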